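\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\piroll}{\pi_{\mathrm{roll}}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\rt}{\varnothing}
\newcommand{\db}{\bar{\delta}}

\title{When Is Trust Region Masking Safe?\\ A Sharp $4/T^2$ Threshold for Sequence-Level Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
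Trust Region Masking (TRM) discards a response when the KL divergence between the rollout and training policies exceeds a threshold $\delta$ at any of its $T$ positions. Its improvement guarantee covers the case in which nothing is discarded. We ask whether TRM improves the policy when its mask is active, and we answer this for tabular softmax policies trained with exact natural gradients against a stale rollout policy. Without a mask, this update always improves. With the mask there is an explicit critical value $\delta^*(T)$, lying between $4/(T-\frac32)^2$ and $4/(T-2)^2$. Below it, with small steps, every iterate beats the rollout policy on every instance, however many responses are rejected. Above it, TRM can lower the reward, and so can every other norm of the token divergences with the same single-token threshold. The worst-case loss is $(1+o(1))\,T\delta/4$ for $T^{-2}\ll\delta\ll T^{-1}$. For $T^{-1}\ll\delta\ll1$, accuracy can fall from nearly one to nearly zero while almost all responses are accepted. For binary rewards, computing the baseline on the accepted responses removes the failure for every mask, horizon and step size, even with finite groups. With three reward values this repair fails above the same threshold.
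\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning for large language models often updates a policy on responses that an older policy generated. Trust region theory~\citep{kakade2002,schulman2015} justifies this while the two policies stay close. \citet{li2025} bound the error of the token-level surrogate in terms of the largest token-level KL divergence. They propose Trust Region Masking (TRM), which drops a whole response if this divergence exceeds $\delta$ anywhere along it, with $\delta$ independent of the length $T$. Related sequence masks threshold other statistics~\citep{hu2026flash,zhang2026carm}.

The available theory says little about what such a mask does once it acts. The guarantee of \citet{li2025} assumes that every reachable context meets the threshold, and they point out that the mask is then identically one. Their second bound drops this assumption, but they note that it concerns the value of a surrogate and does not describe the update that is run. Later bounds use average divergences~\citep{qi2026,hu2026flash} or position-dependent ones~\citep{mao2026}. These also compare two given policies, and they certify improvement only if the surrogate gain happens to exceed a penalty.

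Sequence masks are known to bias the gradient. \citet{hu2026k} describe the selection effect and report runs in which a sequence mask collapses. \citet{zhang2026sc} computes the drift caused by weights that depend on later tokens, and cancels it by combining optional stopping with the score centering of Marek and Ryabinin. A biased update may still improve the policy, however, and sequence masks often help in practice~\citep{li2025,hu2026flash}. This leaves a question that, to our knowledge, has not been asked: \emph{for which $T$ and $\delta$ is the policy produced by TRM always better than the rollout policy?}

We study a setting that isolates the mask. The policy is tabular, natural gradients are exact, and training starts at the rollout policy, so all mismatch is staleness. Unmasked training is safe here at every horizon, and any loss is therefore caused by the mask. Our contributions are as follows.
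\begin{enumerate}
\item \textbf{An exact threshold (Section~\ref{sec:threshold}).} TRM is safe for $\delta<\delta^*(T)$ and unsafe for $\delta>\delta^*(T)$, where $\delta^*(T)\sim4/T^2$ solves an explicit equation. The positive half applies to the masked iterates themselves and needs no condition on the surrogate gain or the acceptance rate. The negative half also covers the average and combined criteria. Both halves allow position-dependent thresholds.
\item \textbf{The loss above the threshold (Section~\ref{sec:loss}).} The worst-case loss grows as $T\delta/4$ and ends in complete collapse. This happens with binary rewards, and collapse is possible at acceptance rates arbitrarily close to one.
\item \textbf{A repair for binary rewards (Section~\ref{sec:repair}).} If the baseline is computed after masking, no incorrect response ever becomes more likely than it was under the rollout policy.
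\end{enumerate}

\section{Background and Problem Setup}
\label{sec:setup}

\subsection{Instances and Objective}

With tabular policies and per-prompt baselines, prompts do not interact, so we fix one and omit it. A response is $y=(y_1,\dots,y_T)$, and its context at position $t$ is $c_t=y_{<t}$. The root $c_1$ is written $\rt$, and $cv$ is the context $c$ followed by the token $v$.

An \emph{instance} consists of a finite set of available tokens at each context, a rollout policy $\piroll$ that is positive on them, and a nonconstant reward $R(y)\in[0,1]$. Responses that end early are padded with a forced token. Training produces policies $\pi_0=\piroll,\pi_1,\pi_2,\dots$ We write $P_k$ and $\E_k$ for probability and expectation under $\pi_k$, abbreviate $\E=\E_0$, and set
\[
J_k=\E_k[R],\qquad A=R-J_0,\qquad D_k(c)=\DKL\big(\piroll(\cdot|c)\,\|\,\pi_k(\cdot|c)\big).
\]

\subsection{The Masked Update}

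Let $\rho_t=\pi_\theta(y_t|c_t)/\piroll(y_t|c_t)$. At step $k$, TRM ascends $\E[h_k\sum_t\rho_t]$, where $h_k=M_kA$ and the mask $M_k(y)\in\{0,1\}$ is held fixed under differentiation.

The gradient in the softmax logits at $c$ is $P_0(c)F_cQ_k(c,\cdot)$. Here $Q_k(c,v)=\E[h_k\mid cv]$, and $F_c$ is the Fisher matrix of $\pi_k(\cdot|c)$. The blocks $P_0(c)F_c$ form the Hessian of the sequence-level KL from $\piroll$. Preconditioning by this Hessian gives the usual natural gradient step~\citep{kakade2001,agarwal2021}, with step size $\eta>0$:
\begin{equation}
\pi_{k+1}(v|c)\ \propto\ \pi_k(v|c)\exp\big(\eta\,\E[h_k\mid cv]\big).
\label{eq:update}
\end{equation}
Unless stated otherwise, $h_k=M_kA$. The \emph{recentered} update uses $h_k=M_k(R-b_k)$ with $b_k=\E[M_kR]/\E[M_k]$, and $h_k=0$ if nothing is accepted.

\subsection{Masking Criteria}

\begin{definition}[Criterion]
A criterion is a norm $N$ on $\mathbb{R}^T$ that is coordinatewise nondecreasing on the nonnegative orthant. Its mask is $M_k(y)=\I[N(D_k(c_1),\dots,D_k(c_T))\le1]$. Its single-token thresholds are $\delta_t=1/N(\mathbf{e}_t)$, where $\mathbf{e}_t$ is the $t$-th unit vector.
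\end{definition}

Monotonicity and the triangle inequality give
\begin{equation}
\max_t z_t/\delta_t\ \le\ N(z)\ \le\ \sum_t z_t/\delta_t\qquad(z\ge0).
\label{eq:sandwich}
\end{equation}
The \emph{max criterion} is the left-hand side, and TRM-Max is its special case $\delta_t\equiv\delta$. TRM-Avg, which requires $\frac1T\sum_tD_k(c_t)\le\delta_{\mathrm{avg}}$, has $\delta_t\equiv T\delta_{\mathrm{avg}}$. Their combination has $\delta_t\equiv\min(\delta,T\delta_{\mathrm{avg}})$.

\begin{definition}[Safety]
A criterion is \emph{safe} if there is $\eta_0>0$ such that $J_k>J_0$ for all instances of horizon $T$, all $\eta\le\eta_0$ and all $k\ge1$. It is \emph{unsafe} if there is one instance on which, for every $\eta\in(0,1]$, some iterate has $J_k<J_0$.
\end{definition}

Under a safe criterion the rollout policy can be refreshed at any time, and each refresh improves it.

\begin{remark}[Token masks are safe in this setting]
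\label{rem:token}
Suppose there is no mask, or that the $t$-th term of the surrogate is masked by a function of $c_t$ alone. Then $\pi_k(v|c)\propto\piroll(v|c)\exp(s(c)\,\E[R\mid cv])$ for some $s(c)\ge0$. This has nonnegative expected advantage at every context, so $J_k\ge J_0$ by the performance difference identity~\citep{kakade2002}.
\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

The proofs for this section are in Appendices~\ref{app:lemmas}--\ref{app:plain}.

\subsection{Building Blocks}

Define the accumulated weight, the accumulated signal and its conditional mean, and the accumulated divergence:
\[
w_k=\eta\sum_{j<k}M_j,\qquad f_k=\eta\sum_{j<k}h_j,\qquad X_k(c)=\E[f_k\mid c],\qquad K_k(c)=\sum_{c'\prec c}D_k(c').
\]
The last sum runs over the strict prefixes of $c$, and $c$ may be a complete response. For TRM, $f_k=w_kA$.

The first lemma is a telescoping identity of the kind used in path consistency learning~\citep{nachum2017}. Its point here is that the log-normalizer of the update is exactly the divergence that TRM tests.

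\begin{lemma}[Path Identity]
\label{lem:path}
For arbitrary signals $h_j$ in \eqref{eq:update},
\begin{align}
\log\frac{\pi_k(v|c)}{\piroll(v|c)}&=X_k(cv)-X_k(c)-D_k(c),\label{eq:local}\\
\log\frac{P_k(c)}{P_0(c)}&=X_k(c)-X_k(\rt)-K_k(c),\label{eq:path}\\
\E_k[f_k\mid c]&\ge X_k(c)+D_k(c).\label{eq:gain}
\end{align}
Equation~\eqref{eq:path} also holds for complete responses. Inequality~\eqref{eq:gain} is strict at $c=\rt$ if $f_k$ is nonconstant.
\end{lemma}

\begin{lemma}[Freezing]
\label{lem:freeze}
Fix a criterion and a context $c$ at position $t$. If $D_j(c)>\delta_t$, then for all $k\ge j$ every response through $c$ is rejected and $D_k(c)=D_j(c)$. Moreover, for all $k$,
\[
D_k(c)\le\db_t:=\big(\sqrt{\delta_t}+\eta/\sqrt8\big)^2 .
\]
\end{lemma}

TRM therefore does enforce its trust region in this setting, at every context and up to an overshoot that vanishes with $\eta$. For TRM-Max we write $\db$ for the common value of $\db_t$.

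\begin{lemma}[Threshold Function]
\label{lem:phi}
For $\delta>0$, let $u=2\operatorname{arsinh}(\sqrt\delta/2)$. Then
\begin{equation}
\Phi(\delta):=\min_{x>0}\Big\{x+\log\Big(1+\frac{\delta}{x}\Big)\Big\}=u+1-e^{-u}.
\label{eq:phi}
\end{equation}
We have $2\sqrt\delta-\delta/2\le\Phi(\delta)\le2\sqrt\delta$, and $\Phi(\delta)/\delta$ decreases strictly from $\infty$ to $0$. If $0\le\kappa\le\Phi(\delta)$, then
\begin{equation}
e^{x-\kappa}(x+\delta)\ge x\qquad\text{for all }x\in\mathbb{R}.
\label{eq:scalar}
\end{equation}
\end{lemma}

\subsection{The Exact Threshold}
\label{sec:threshold}

\begin{theorem}[Improvement with an Active Mask]
\label{thm:safe}
Use the max criterion, and suppose that
\begin{equation}
\sum_{s=2}^{t-1}\db_s\le\Phi(\delta_t)\qquad\text{for }t=3,\dots,T.
\label{eq:condition}
\end{equation}
Then $J_k>J_0$ for every instance and every $k\ge1$.
\end{theorem}

The proof writes $A$ as a positive combination of $f_k$ and of the restrictions of $f_k$ to the successive rejected sets. Each rejected set is a union of frozen subtrees. A subtree is frozen only after its root has moved by more than $\delta_t$, so by \eqref{eq:gain} it has already made progress. Inequality~\eqref{eq:scalar} says how much divergence at its ancestors this progress can pay for.

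\begin{theorem}[Converse for Every Criterion]
\label{thm:unsafe}
Let $N$ be any criterion with $\sum_{s=2}^{t-1}\delta_s>\Phi(\delta_t)$ for some $t$. Then $N$ is unsafe, both for TRM and for the recentered update. The instance has at most two tokens per context and three reward values.
\end{theorem}

\begin{corollary}[Critical Threshold]
\label{cor:critical}
For $T\ge3$, let $\delta^*(T)$ be the unique positive solution of
\begin{equation}
\boxed{\ \Phi(\delta)=(T-2)\,\delta\ }.
\end{equation}
TRM-Max is safe if $\delta<\delta^*(T)$ and unsafe if $\delta>\delta^*(T)$, and
\[
\frac{4}{(T-3/2)^2}\le\delta^*(T)\le\frac{4}{(T-2)^2}.
\]
TRM-Avg is unsafe if $\delta_{\mathrm{avg}}>\delta^*(T)/T$.
\end{corollary}

\begin{proof}
Apply the two theorems, noting that $\db\to\delta$ as $\eta\to0$. Uniqueness and the bounds follow from Lemma~\ref{lem:phi}.
\end{proof}

In particular, no length-invariant threshold is safe at all horizons.

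\paragraph{Numerical illustration.} The TRM-Max experiments of \citet{li2025} use $\delta=0.05$. Here $\Phi(\delta)=0.2+\log1.25\approx0.423$, so this threshold is safe for $T\le10$ and unsafe for $T\ge11$. Their running example $\delta=10^{-4}$ is safe exactly for $T\le201$. At $T=4096$ the critical value is about $2.4\times10^{-7}$. These are worst-case statements and do not contradict the benefits observed under engine mismatch.

\begin{remark}[Safe schedules]
Condition~\eqref{eq:condition} lets thresholds grow along the response. For example, the max criterion with $\delta_t=3/(T-t+4)^2$ is safe at every horizon. Indeed, with $n=T-t+4\ge4$,
\[
\sum_{s<t}\delta_s<\frac3n\le\frac{2\sqrt3}{n}-\frac{3}{2n^2}\le\Phi(\delta_t).
\]
This schedule has a total budget of constant order, concentrated near the end. The best uniform schedule has a total budget of about $4/T$.
\end{remark}

The natural gradient is the favorable case. The plain gradient has no safe threshold at all.

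\begin{proposition}[Plain Gradients]
\label{prop:plain}
Replace \eqref{eq:update} by unpreconditioned gradient ascent on the logits. Then TRM-Max is unsafe for every $T\ge3$ and every $\delta>0$.
\end{proposition}

\subsection{The Loss Above the Threshold}
\label{sec:loss}

The instance in Theorem~\ref{thm:unsafe} is tuned to locate the threshold, and it loses very little reward. We now determine how much TRM-Max can lose.

\begin{theorem}[Worst-Case Loss]
\label{thm:loss}
For TRM-Max the following hold.
\begin{enumerate}
\item On every instance and at every step, $J_0-J_k\le\tanh\big((T-1)\db/4\big)$.
\item For each $\gamma\in(0,1/3)$ there is $C$ with the following property. If $C/T^2\le\delta\le1/(CT)$ and $\eta\le\sqrt\delta$, then on some instance with binary rewards the iterates are eventually constant, and their final value satisfies $J_0-J_\infty\ge(1-3\gamma)\,T\delta/4$.
\end{enumerate}
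\end{theorem}

Failure thus begins at order $T^{-2}$ for binary rewards as well, and running the update to convergence does not undo it.

\begin{theorem}[Collapse at High Acceptance]
\label{thm:collapse}
For each $\gamma\in(0,1/2)$ there is $C$ with the following property. If $\delta,\eta\in(0,1]$ and $T\delta\ge C$, then there are an instance with binary rewards and a step $k$ of TRM-Max such that
\[
J_0\ge1-\gamma,\qquad \E[M_j]\ge1-\gamma\ \text{ for all }j\le k,\qquad J_k\le\db+\gamma .
\]
\end{theorem}

Throughout this run every context has divergence at most $\db$. Even a global trust region together with a high acceptance rate therefore does not imply improvement. This is consistent with the theorem of \citet{li2025}, which also requires the surrogate to exceed their error bound. Our constant $C$ is large, and we have not optimized it. Table~\ref{tab:regimes} collects the results.

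\begin{table}[t]
\centering
\caption{Worst-case loss of TRM-Max for small step sizes.}
\label{tab:regimes}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Regime} & \textbf{Worst-case loss} & \textbf{Result}\\
\midrule
$\delta<\delta^*(T)$ & none; strict improvement & Theorem~\ref{thm:safe}\\
$\delta>\delta^*(T)$ & positive & Theorem~\ref{thm:unsafe}\\
$T^{-2}\ll\delta\ll T^{-1}$ & $(1+o(1))\,T\delta/4$ & Theorem~\ref{thm:loss}\\
$T^{-1}\ll\delta\ll1$ & $1-o(1)$ & Theorem~\ref{thm:collapse}\\
\bottomrule
\end{tabular}
\end{table}

\section{Recentered Masking}
\label{sec:repair}

\subsection{Why Sequence Masks Lose Reward}

For a complete response, \eqref{eq:path} reads
\[
\log\frac{P_k(y)}{P_0(y)}=w_k(y)A(y)-\E[f_k]-\sum_{t=1}^TD_k(c_t).
\]
A good response that is rejected stops earning the first term, possibly when that term is only of order $\sqrt\delta$. It keeps paying the last term, because accepted responses that branch off it continue to move its earlier contexts. That charge can reach about $T\delta$, and the two quantities balance at $\delta\asymp T^{-2}$.

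The same identity shows how the lost probability reaches bad responses. If $A(y)<0$, only the middle term can be positive. The advantages have mean zero before masking, but rejecting good responses makes $\E[f_k]$ negative. This suggests restoring the zero mean after masking.

\subsection{Algorithm and Guarantee}

The repair also works for a finite group $y^{(1)},\dots,y^{(G)}$ with masks $M_{k,i}$ and accepted mean reward $b_k$. The empirical masked surrogate equals $\E[h_k\sum_t\rho_t]$ for
\begin{equation}
h_k(y)=\frac{1}{G\,P_0(y)}\sum_{i=1}^GM_{k,i}\,\big(R(y^{(i)})-b_k\big)\,\I[y=y^{(i)}].
\label{eq:empirical}
\end{equation}
With the exact preconditioner of Section~\ref{sec:setup}, its natural gradient step is again \eqref{eq:update}.

\begin{algorithm}[t]
\caption{One step of recentered masking}
\label{alg:recenter}
\begin{algorithmic}[1]
\REQUIRE Responses $y^{(1)},\dots,y^{(G)}$ to one prompt; any masking rule
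\STATE Compute the masks $M_{k,i}$; if all are zero, skip the step
\STATE $b_k\leftarrow\sum_iM_{k,i}R(y^{(i)})\big/\sum_iM_{k,i}$
\STATE Take a natural gradient step on $\frac1G\sum_iM_{k,i}\,(R(y^{(i)})-b_k)\sum_t\rho_t^{(i)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recentering Guarantee]
\label{thm:recenter}
Let $R\in\{0,1\}$. Run the recentered update, or Algorithm~\ref{alg:recenter} on arbitrary groups, with any masks, any horizon and any step size. Then $P_k(y)\le P_0(y)$ for every $y$ with $R(y)=0$, and so $J_k\ge J_0$. We have $J_k>J_0$ once some step has accepted both a correct and an incorrect response.
\end{theorem}

\begin{proof}
In both cases $\E[h_j]=0$. Since $b_j\ge0$, we also have $h_j(y)\le0$ whenever $R(y)=0$. For such $y$, \eqref{eq:path} and $K_k\ge0$ give
\[
P_k(y)\le P_0(y)\,e^{f_k(y)}\le P_0(y).
\]
If step $j<k$ accepts both outcomes, then $b_j>0$, so $f_k(y)<0$ for some incorrect $y$.
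\end{proof}

\begin{remark}[What to monitor]
Without recentering, the same proof gives $1-J_k\le(1-J_0)\exp(-\eta\sum_{j<k}\E[h_j])$ for binary rewards. For the empirical signal, $\E[h_j]$ is the group mean of the masked advantages. No loss is possible while the running sum of this observable quantity is nonnegative.
\end{remark}

\begin{remark}[Scope]
The role of the baseline resembles a result of \citet{arnal2025}, who show that off-policy REINFORCE has an improvement guarantee when its baseline lies below the behavior policy's mean reward. Theorem~\ref{thm:recenter} concerns the token-level surrogate under arbitrary, changing masks. By Theorem~\ref{thm:unsafe}, it does not extend to three reward values.
\end{remark}

\section{Conclusion}

With exact tabular natural gradients, TRM keeps every context near the rollout policy, yet it is safe only up to a threshold $\delta^*(T)\sim4/T^2$. Beyond that threshold the mask can turn an update that always improves into one that collapses. For binary rewards, moving the baseline computation after the mask removes the problem.

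Our guarantees do not cover function approximation or an initial mismatch between engines, and we do not claim that our instances explain the collapses seen in practice. Within the model, we leave open the boundary case $\delta=\delta^*(T)$, the exact constant for binary rewards, and a positive result for TRM-Avg.

\newpage
\appendix

\section{Proofs of the Building Blocks}
\label{app:lemmas}

\subsection{Path Identity (Lemma~\ref{lem:path})}

Iterating \eqref{eq:update} gives
\[
\log\frac{\pi_k(v|c)}{\piroll(v|c)}=X_k(cv)-X_k(c)-\log Z_c
\]
for some normalizer $Z_c$. Average over $v\sim\piroll(\cdot|c)$. The left side becomes $-D_k(c)$, and the increment of $X_k$ has mean zero. Hence $\log Z_c=D_k(c)$, which is \eqref{eq:local}. Summing along a path gives \eqref{eq:path}.

Averaging \eqref{eq:local} over $v\sim\pi_k(\cdot|c)$ instead gives
\[
\sum_v\pi_k(v|c)X_k(cv)-X_k(c)=D_k(c)+\DKL\big(\pi_k(\cdot|c)\,\|\,\piroll(\cdot|c)\big).
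\]
Sum these nonnegative drifts from $c$ to the end of the response, where $X_k=f_k$. This proves \eqref{eq:gain}. If $f_k$ is nonconstant, then $v\mapsto X_k(c'v)$ is nonconstant at some context $c'$. The second divergence is positive there, and $P_k(c')>0$, so the inequality at the root is strict. \qed

\paragraph{Two-token contexts.} Suppose $c$ has two tokens. Let one of them have rollout probability $a$, and let its log-odds have changed by $g$. Direct calculation gives
\begin{equation}
D_k(c)=\psi_a(g):=\log(1-a+ae^g)-ag\ \le\ a(e^g-1-g)\ \le\ ae^{|g|}.
\label{eq:psi}
\end{equation}
Under \eqref{eq:update}, $g$ is the value of $X_k$ after that token minus its value after the other token. The function $\psi_a$ is convex and nonnegative, vanishes at $0$, and satisfies $\psi_a(g)\ge c_a\min(g^2,|g|)$ for some $c_a>0$.

\subsection{Freezing (Lemma~\ref{lem:freeze})}

If $D_j(c)>\delta_t$, then \eqref{eq:sandwich} gives $M_j=0$ on all responses through $c$. Thus $Q_j(c,\cdot)=0$ and the policy at $c$ does not move. Induction proves the first claim.

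If $D_j(c)\le\delta_t$, put $Q=Q_j(c,\cdot)$. Its values lie in $[-J_0,1-J_0]$, an interval of length one. By Hoeffding's lemma and Pinsker's inequality,
\begin{align*}
D_{j+1}(c)&=D_j(c)+\log\E_{v\sim\pi_j}\big[e^{\eta Q}\big]-\eta\,\E_{v\sim\piroll}[Q]\\
&\le\delta_t+\eta\big(\E_{v\sim\pi_j}[Q]-\E_{v\sim\piroll}[Q]\big)+\eta^2/8
\ \le\ \delta_t+\eta\sqrt{\delta_t/2}+\eta^2/8=\db_t .
\end{align*}
Together with $D_0=0$ and the first claim, this proves the second. \qed

\subsection{Threshold Function (Lemma~\ref{lem:phi})}

The objective in \eqref{eq:phi} tends to infinity at both ends of $(0,\infty)$, and its only critical point solves $x(x+\delta)=\delta$. Since $\delta=e^u-2+e^{-u}$, the solution is $x=1-e^{-u}$, with $1+\delta/x=e^u$. This proves the formula.

The inequality $\log(1+z)\le z$ gives $\Phi(\delta)\le\min_x(x+\delta/x)=2\sqrt\delta$. The inequality $\log(1+z)\ge2z/(2+z)$ for $z\ge0$ gives
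\[
x+\log(1+\delta/x)\ \ge\ (x+\delta/2)+\frac{\delta}{x+\delta/2}-\frac\delta2\ \ge\ 2\sqrt\delta-\frac\delta2 .
\]
Substituting $x=\delta r$ gives $\Phi(\delta)/\delta=\min_{r>0}\{r+\delta^{-1}\log(1+1/r)\}$, which is strictly decreasing in $\delta$. Its limits follow from the two bounds.

For $x>0$, \eqref{eq:scalar} is equivalent to $\kappa\le x+\log(1+\delta/x)$, which holds by the definition of $\Phi$. For $x\le0$ we have $e^{x-\kappa}\le1$, so $e^{x-\kappa}(x+\delta)\ge e^{x-\kappa}x\ge x$. \qed

\section{Proof of the Exact Threshold}
\label{app:threshold}

\subsection{Improvement (Theorem~\ref{thm:safe})}

Fix $k\ge1$ and drop the index $k$ from $f$, $X$, $D$ and $K$.

\textbf{Step 1: Decomposing the advantage.}
Let $E_j=\{y:M_j(y)=0\}$. Under the max criterion, Lemma~\ref{lem:freeze} gives $\emptyset=E_0\subseteq E_1\subseteq\cdots$. Let $n(y)\in\{1,\dots,k\}$ count the steps $j<k$ at which $y$ is accepted. Then $f=\eta nA$, and $E_j=\{n\le j\}$ for $1\le j<k$. Since $\frac1n=\frac1k+\sum_{j=n}^{k-1}\frac1{j(j+1)}$,
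\begin{equation}
\eta A=\frac fk+\sum_{j=1}^{k-1}\frac{f\,\I_{E_j}}{j(j+1)} .
\label{eq:layers}
\end{equation}

\textbf{Step 2: A signed measure.}
Let $Z=\exp(X(\rt)+D(\rt))$, and define $\nu(\varphi)=Z\,\E_k[\varphi]-\E[\varphi]$ for functions $\varphi$ of the response. Because $\E[A]=0$, we have $\nu(A)=Z(J_k-J_0)$. By \eqref{eq:layers}, it suffices to prove $\nu(f)>0$ and $\nu(f\I_{E_j})\ge0$ for each $j$.

Write $\I_c$ for the indicator that the response passes through $c$. By \eqref{eq:path} and \eqref{eq:gain},
\begin{equation}
\nu(f\I_c)\ \ge\ P_0(c)\Big[e^{X(c)-\kappa(c)}\big(X(c)+D(c)\big)-X(c)\Big],\qquad\kappa(c):=K(c)-D(\rt).
\label{eq:subtree}
\end{equation}

\textbf{Step 3: The whole tree.}
At the root, $\kappa(\rt)=-D(\rt)$. Put $z=X(\rt)+D(\rt)$. The bracket in \eqref{eq:subtree} is then $ze^z-X(\rt)\ge z-X(\rt)\ge0$. The function $f=\eta nA$ takes both signs, so it is nonconstant and \eqref{eq:subtree} is strict. Hence $\nu(f)>0$.

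\textbf{Step 4: The rejected sets.}
Group the responses in $E_j$ by their first context that exceeds its threshold at step $j$. This partitions $E_j$ into full subtrees. Let $c$, at position $t$, be the root of one of them. If $t=1$, Step~3 applies. If $t\ge2$, Lemma~\ref{lem:freeze} and \eqref{eq:condition} give
\[
D(c)=D_j(c)>\delta_t,\qquad 0\le\kappa(c)\le\sum_{s=2}^{t-1}\db_s\le\Phi(\delta_t).
\]
The bracket in \eqref{eq:subtree} is therefore nonnegative by \eqref{eq:scalar}. Summing over the subtrees gives $\nu(f\I_{E_j})\ge0$. \qed

\subsection{Converse (Theorem~\ref{thm:unsafe})}

Fix $\ell$ with $\Sigma:=\sum_{t=2}^{\ell-1}\delta_t>\Phi(\delta_\ell)$. Let $x$ attain the minimum defining $\Phi(\delta_\ell)$, and put $\lambda=1+x/\delta_\ell$. Then
\begin{equation}
e^{x-\Sigma}<e^{x-\Phi(\delta_\ell)}=\frac{x}{x+\delta_\ell}=\frac{\lambda-1}{\lambda}.
\label{eq:slack}
\end{equation}

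\textbf{Step 1: The instance.}
For small $p>0$, set
\[
\beta=1-\lambda p,\qquad \epsilon_t=p^{\ell-t+1}\ \ (2\le t\le\ell),\qquad S=1+\max_{2\le t\le\ell}\frac{\delta_t}{\epsilon_t},\qquad q=pe^{-3S}.
\]
At the root, $\piroll$ picks token $1$ with probability $q$. Token $0$ ends the response with reward $\beta$; call this response the \emph{fallback}. At the context $1^{t-1}$, for $2\le t\le\ell$, token $0$ has probability $\epsilon_t$ and ends the response with reward $0$; call this response \emph{slip $t$}. The \emph{solution} $1^\ell$ has reward $1$.

Let $\sigma=\prod_t(1-\epsilon_t)=1-p+O(p^2)$. Then
\begin{equation}
J_0=\beta+q(\sigma-\beta)=\beta+qp\,\big(\lambda-1+O(p)\big).
\label{eq:J0}
\end{equation}
Given $\eta\in(0,1]$, take $k=\lfloor S/\eta\rfloor$, so that $S-1\le k\eta\le S$. All implied constants depend only on $\delta_1,\dots,\delta_\ell$.

\textbf{Step 2: Divergences up to step $k$.}
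Let $j\le k$. Since $|f_j|\le S$, \eqref{eq:psi} gives $D_j(\rt)\le qe^{2S}\le p$. For $p\le\delta_1$ the fallback is therefore always accepted. It has probability $1-q$, so both $J_0$ and every recentered baseline are within $q$ of $\beta$. Under either update,
\begin{equation}
|f_j-w_j(R-\beta)|\le qS\le p .
\label{eq:approx}
\end{equation}

Let $w_j^t$ be the weight of slip $t$. Monotonicity of $N$ gives $w^2_j\ge\dots\ge w^\ell_j$. The solution always has the same mask as slip $\ell$.

Put $g=X_j(1^t)-X_j(1^{t-1}0)$. By \eqref{eq:approx} and the ordering of the weights, $-2p\le g\le w_j^t+2p$. For $t=\ell$ we have $g=w_j^\ell$ exactly. Since $D_j(1^{t-1})=\epsilon_tg+\log(1-\epsilon_t+\epsilon_te^{-g})$, it follows that
\begin{equation}
D_j(1^{t-1})\le\epsilon_tw_j^t+4p,\qquad D_j(1^{\ell-1})\ge p\,w_j^\ell+\log(1-p).
\label{eq:Dbounds}
\end{equation}

\textbf{Step 3: The final weights.}
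Let $z_t=\epsilon_tw_k^t$. At the last step $j<k$ that accepts slip $\ell$, we have $D_j(1^{\ell-1})\le\delta_\ell$. The second bound in \eqref{eq:Dbounds} then gives $z_\ell\le\delta_\ell+O(p)$.

We claim that $z_t\ge\delta_t-O(p)$ for all $2\le t\le\ell$. Consider the steps $j$ with $j\eta<\delta_t/\epsilon_t$, all of which precede $k$. If slip $t$ is accepted at each of them, then $z_t\ge\delta_t$. Otherwise it is rejected at one such step $j$. At that step, for $2\le s<t$,
\[
D_j(1^{s-1})\le\epsilon_s\delta_t/\epsilon_t+4p=O(p).
\]
Also $D_j(\rt)\le p$ and $D_j(1^{t-1})\le z_t+4p$, and padded positions have zero divergence. The upper bound in \eqref{eq:sandwich} now gives $1<z_t/\delta_t+O(p)$, which proves the claim.

\textbf{Step 4: The reward falls.}
Given the first token $1$, slip $t$ has probability at least $\sigma\epsilon_t$. By \eqref{eq:approx} and Step~3,
\[
X_k(1)\le\lambda z_\ell-\beta\sigma\sum_{t=2}^{\ell}z_t+p\le(\lambda-1)\delta_\ell-\Sigma+O(p)=x-\Sigma+O(p).
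\]
Moreover $|X_k(\rt)|\le|X_k(0)|+qS\le2p$. So \eqref{eq:local} gives $\pi_k(1|\rt)\le q\,(e^{x-\Sigma}+O(p))$, and
\[
J_k\le\beta+(1-\beta)\,\pi_k(1|\rt)\le\beta+qp\,\big(\lambda e^{x-\Sigma}+O(p)\big).
\]
Comparing with \eqref{eq:J0} and using \eqref{eq:slack}, we get $J_k<J_0$ for all sufficiently small $p$, uniformly in $\eta\in(0,1]$. \qed

\section{Proofs of the Loss Bounds}
\label{app:loss}

\subsection{Upper Bound (Theorem~\ref{thm:loss}, Part 1)}

Let $\kappa=(T-1)\db$. By \eqref{eq:path} and Lemma~\ref{lem:freeze}, $P_k(y)\propto P_0(y)\,e^{f_k(y)-K'(y)}$, where $K'=K_k-D_k(\rt)\in[0,\kappa]$.

Since $w_k\ge0$, we have $Ae^{f_k}\ge A$ pointwise, so $\E[Ae^{f_k}]\ge0$. As $A=(1-J_0)R-J_0(1-R)$, this says that $(1-J_0)\E[Re^{f_k}]\ge J_0\E[(1-R)e^{f_k}]$. Therefore
\[
\frac{J_k}{1-J_k}=\frac{\E[R\,e^{f_k-K'}]}{\E[(1-R)\,e^{f_k-K'}]}\ \ge\ e^{-\kappa}\frac{J_0}{1-J_0}.
\]
The logistic function changes by at most $\tanh(\kappa/4)$ over an interval of length $\kappa$. \qed

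\subsection{Coins and Chains}

The two remaining constructions for TRM-Max use the same parts.

An \emph{$a$-coin} is a context with two tokens that end the response. One has probability $a$ and reward $1$, and the other has reward $0$. Its two responses share a weight $w$, and its divergence is $\psi_a(w)$. The weight stops growing once $\psi_a(w)>\delta$. For $\delta\le1$, the lower bound on $\psi_a$ thus gives, at all steps,
\begin{equation}
|f_k|\le w\le\tau\quad\text{on the coin's responses},\qquad\text{where }\tau=O_a(\sqrt\delta+\eta).
\label{eq:coin}
\end{equation}

A \emph{chain} of length $n$ and hazard $\alpha$ consists of $n$ consecutive contexts. At each of them $\piroll$ exits with probability $\alpha$ and otherwise continues.

\subsection{Lower Bound (Theorem~\ref{thm:loss}, Part 2)}

Let $\kappa=T\delta$. Asymptotic notation refers to $C\to\infty$ with $\gamma$ fixed, uniformly over the allowed $T$, $\delta$ and $\eta$. Thus $\kappa\to0$, $T\to\infty$ and $\sqrt\delta=o(\kappa)$. Also $\db\le2\delta$.

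\textbf{Step 1: The instance.}
The first chain has length $n=\lceil\sqrt\kappa\,T\rceil$ and hazard $1-2^{-1/n}\le1/n$. Each of its exits leads to a $\gamma$-coin, which we call bad. The second chain $d_1,\dots,d_m$ follows it, with $m=T-n-1$ and hazard $\epsilon=\delta/T$. Its exits have reward $0$, and it ends in a $(1-\gamma)$-coin $d_{m+1}$.

The bad coins have total probability $1/2$, and $J_0=1/2-O(\delta)$. Bound~\eqref{eq:coin} holds for all coins with a common $\tau=o(\kappa)$.

\textbf{Step 2: The first chain stays below the threshold.}
We have $f_k\le\tau$ everywhere, so $X_k\le\tau$. Summing \eqref{eq:local} from $d_i$ to $d_{m+1}$ gives
\[
X_k(d_{m+1})-X_k(d_i)-\sum_{r=i}^mD_k(d_r)\le-m\log(1-\epsilon)\le2\delta .
\]
Hence $X_k(d_i)\ge-\tau-2\kappa-2\delta$, so $|X_k(d_i)|=O(\kappa)$ for all $i$ and $k$.

On the first chain, $X_k$ is an average of $X_k(d_1)$ and of values at bad coins. It is therefore also $O(\kappa)$. By \eqref{eq:psi}, every context of the first chain has divergence $O(\kappa^2/n)=O(\sqrt\kappa\,\delta)<\delta$ at all steps.

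\textbf{Step 3: Every context of the second chain exceeds the threshold.}
Let $g_r$ be $X_k(d_{r+1})$ minus the value of $f_k$ on the exit from $d_r$, so that $D_k(d_r)=\psi_\epsilon(-g_r)$. Fix $i\le m$, and suppose that none of $d_1,\dots,d_i$ has exceeded $\delta$ before step $k$.

The exits from these contexts then all have $f_k=-k\eta J_0$. Consequently $g_r=(1-\epsilon)^{i-r}g_i$ for $r\le i$, and convexity of $\psi_\epsilon$ gives $D_k(d_r)\le D_k(d_i)$. Also $g_i\ge k\eta J_0-O(\kappa)$, which is unbounded in $k$. So there is a first step at which one of $d_1,\dots,d_i$ exceeds $\delta$, and $d_i$ does so at that step. By Lemma~\ref{lem:freeze} it stays above $\delta$.

Each bad coin is accepted until its own divergence exceeds $\delta$, which also happens in finite time. Eventually all responses are rejected and the policy is constant. Denote its law by $P_\infty$.

\textbf{Step 4: The final reward.}
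Every strict prefix of a bad coin $c$ is a prefix of $d_1$, so $K_\infty(d_{m+1})\ge K_\infty(c)+m\delta$. By \eqref{eq:path}, \eqref{eq:coin} and $P_0(d_{m+1})\le1/2$,
\[
\frac{P_\infty(d_{m+1})}{P_\infty(\text{bad coins})}\le e^{2\tau-m\delta},
\qquad\text{and so}\qquad
P_\infty(d_{m+1})\le\frac{1}{1+e^{m\delta-2\tau}}=\frac12-(1-o(1))\frac\kappa4 .
\]
By Pinsker's inequality, the success probability of each coin has moved by at most $\sqrt{\db/2}=o(\kappa)$. Hence
\[
J_\infty\le\gamma+(1-2\gamma)P_\infty(d_{m+1})+o(\kappa)\le\frac12-(1-2\gamma-o(1))\frac\kappa4 .
\]
Since $J_0=1/2-o(\kappa)$, the claim holds for large $C$. \qed

\subsection{Collapse (Theorem~\ref{thm:collapse})}

\textbf{Step 1: The instance.}
Let $\phi=\gamma/2$, and let $\xi\in(0,1/4)$ be fixed below. Use three consecutive chains, each of length $n=\lfloor(T-1)/3\rfloor$. Choose their hazards so that, once entered, they are exited with total probability $\xi$, $\phi$ and $\phi$ respectively. Each hazard is at most $1/n$.

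Exits from the first chain lead to $\xi$-coins. Exits from the second have reward $0$. Exits from the third lead to $(1-\xi)$-coins. The response that passes all three chains has reward $1$.

Let $\mathcal C$ be the set of responses that end in a coin, and put $a=\E[A\,\I_{\mathcal C}]$. The quantities $J_0$, $P_0(\mathcal C)$ and $a$ do not depend on $n$. As $\xi\to0$, they tend to $1-\phi$, $\phi(1-\phi)$ and $\phi^2(1-\phi)$. Fix $\xi$, depending only on $\gamma$, such that
\[
J_0\ge1-\gamma,\qquad P_0(\mathcal C)\le\gamma,\qquad a>0,\qquad\xi+3\sqrt\xi\le\gamma/2 .
\]
Since $\delta,\eta\le1$, \eqref{eq:coin} holds with a $\tau$ that depends only on $\gamma$. Define $S$ by $\xi e^{aS-4\tau}=2/\gamma$. Set $C=3(e^{S+1}+1)$ and $k=\lceil S/\eta\rceil$.

\textbf{Step 2: Only coins are rejected.}
For $j\le k$, the values of $f_j$ lie in an interval of length at most $S+1$. By \eqref{eq:psi}, every chain context has divergence at most $e^{S+1}/n$. This is at most $\delta$, because $n\delta\ge T\delta/3-1\ge e^{S+1}$. All responses outside $\mathcal C$ are therefore accepted, and $\E[M_j]\ge1-\gamma$. It also follows that
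\[
\E[f_k]\le\tau+k\eta\,\E[A\,(1-\I_{\mathcal C})]\le\tau-aS .
\]

\textbf{Step 3: The policy moves to the $\xi$-coins.}
Let $d$ be the first context of the second chain. The $\xi$-coins contribute at least $-\tau$ to $\E[f_k]$, so $(1-\xi)X_k(d)\le2\tau-aS<0$.

At a context of the first chain, the continuing token leads to $d$ with probability at least $1-\xi$, and otherwise to a coin. Its value of $X_k$ is thus at most $3\tau-aS$. The exit has value at least $-\tau$. So the log-odds of exiting have risen by at least $\Gamma=aS-4\tau$.

The hazard $\alpha$ of the first chain satisfies $n\alpha\ge\xi$. Hence
\[
P_k(d)\le(1+\alpha e^\Gamma)^{-n}\le\frac{1}{1+\xi e^\Gamma}\le\frac\gamma2 .
\]
Finally, $\DKL(\mu\|\pi)\ge\sum_v(\sqrt{\mu(v)}-\sqrt{\pi(v)})^2$ for any distributions $\mu$ and $\pi$. Under $\pi_k$, each $\xi$-coin therefore succeeds with probability at most $(\sqrt\xi+\sqrt{\db})^2\le\db+\xi+3\sqrt\xi\le\db+\gamma/2$. Adding the two bounds gives $J_k\le\db+\gamma$. \qed

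\section{Plain Gradients (Proposition~\ref{prop:plain})}
\label{app:plain}

By padding, it suffices to treat $T=3$. At a two-token context $c$, a plain gradient step changes the log-odds of token $1$ by
\begin{equation}
2\eta\,P_0(c)\,\pi_j(1|c)\,\pi_j(0|c)\,\big(Q_j(c,1)-Q_j(c,0)\big).
\label{eq:plain}
\end{equation}

Let $0<\epsilon\le\zeta\le1/8$, with $\zeta$ fixed below in terms of $\delta$. At the root, token $1$ has probability $q=\epsilon^2$, and token $0$ ends the response with reward $\beta=1/2-\zeta$. At the context $1$, token $0$ has probability $\epsilon$ and ends the response with reward $0$. The context $11$ is a $\frac12$-coin. Then
\[
J_0=\beta+q(\zeta-\epsilon/2)\ge\beta+q\zeta/2 .
\]
Write $q_j=\pi_j(1|\rt)$. We first analyze the run in which only the coin is tested against the threshold. Implied constants depend only on $\delta$, and $\eta\le1$.

\textbf{Before the coin is rejected.}
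While the coin has divergence at most $\delta$, the product of its two probabilities is at least $e^{-2\delta}/4$. By \eqref{eq:plain}, its log-odds then grow by at least $\eta qe^{-2\delta}/4$ per step. It is therefore frozen within $C_0/(\eta q)$ steps, for some $C_0=C_0(\delta)\ge1$. Set $\zeta=1/(8C_0)$.

During these steps the difference of $Q$-values at the root lies in $[0,\zeta]$. As long as $q_j\le2q$, the root log-odds rise by at most $4\eta q\zeta$ per step, and so by at most $1/2$ in total. Since $e^{1/2}<2$, induction gives $q_j\le2q$ throughout.

\textbf{After the coin is rejected.}
The difference of $Q$-values at the root is now $-\epsilon J_0+(J_0-\beta)\le-3\epsilon/8+\epsilon^2\le-\epsilon/4$. While $q_j\ge q\zeta/2$, each step lowers the root log-odds by at least $\eta q\zeta\epsilon/8$ and by at most $1$. So the first step $k$ with $q_k<q\zeta/2$ satisfies $k=O(1/(\eta q\epsilon))$. At that step, $J_k\le\beta+q_k<J_0$.

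\textbf{This run is the TRM run.}
Up to step $k$, the root log-odds have moved by $O(1)$. At the context $1$, token $0$ has the smallest possible $Q$-value, $-J_0$, so its probability never exceeds $\epsilon$. By \eqref{eq:plain}, the log-odds there move by at most $2\eta q\epsilon$ per step, and so by $O(1)$ in total. By \eqref{eq:psi}, both contexts have divergence $O(\epsilon)$ up to step $k$. For small $\epsilon$, chosen independently of $\eta$, neither exceeds $\delta$, so testing them changes nothing. \qed

\end{document}
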